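# From subtree pattern importance back to graphs: optimizing weighted Weisfeiler-Lehman distances over all graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Wasserstein Weisfeiler-Lehman kernels attach a learned weight to every subtree pattern of a training set. We ask which graphs these weights describe. Which graph carries the most weight, and which is closest to a class in the learned distance? The first question also determines the least offset that keeps the learned distance nonnegative. The search runs over graphs of all sizes and degrees, yet we compute both optimal values exactly in polynomial time, with the depth part of the input. We also construct a graph within $\varepsilon$ of the optimum in time polynomial in the input and $1/\varepsilon$. Two results make this possible. The closure of the attainable pattern frequencies is described by a linear program with linearly many equations, and each of its points is approximated by a graph of polynomial size. Both results extend to connected graphs with a cycle. In contrast, exact optimizers can be exponentially large, and prescribing the number of nodes makes the problems NP-hard.

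## 1 Introduction

Molecules, proteins and social networks are often classified with graph kernels. Several successful kernels compare the subtree patterns produced by the Weisfeiler-Lehman (WL) labeling scheme, among them the WL subtree kernel [1] and the Wasserstein WL (WWL) kernel [2].

Nguyen, Nguyen and Mamitsuka [3] made the WWL distance trainable. Their distance $d_W$ is a constant $b$ minus a weighted overlap of pattern frequencies, and they read the learned weights as the importance of the patterns. The constant is meant to keep $d_W$ nonnegative, but its least admissible value is not determined. That value is the supremum of the importance carried by a graph.

This leads to our question: *can the learned model be optimized over the space of all graphs?* A positive answer gives the constant $b$, and it turns a table of weights into prototype graphs for each class. The difficulty is that patterns overlap, so their frequencies cannot be chosen freely. Moreover, a good graph may need patterns that were never observed. Even at degree three, the number of these is doubly exponential in the depth $H$.

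We answer the question positively. Let $m$ be the size of the WL hash table of the training graphs, and let each of them have at most $\nu$ nodes and degree at most $\Delta$. The closure of the frequency vectors of all graphs is the image of a linear program with at most $6m+1$ equations. Each point of it is within $\varepsilon$ of a graph with $O(m\Delta^2H\nu/\varepsilon)$ nodes. To our knowledge, the earlier descriptions and size bounds of this kind [7, 9] involve all possible patterns. Ours involve only the observed ones, and are polynomial where those are doubly exponential.

Section 2 reviews weighted WL kernels and earlier realization results. Section 3 presents the linear program and a rounding algorithm, and Section 4 proves their guarantees. Section 5 gives an example and lower bounds, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Related work

Graphs are finite, simple and nonempty, with node labels in a finite alphabet $\Sigma^0$.

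### 2.1 WL scheme and subtree patterns

Let $\ell_0(u)$ be the label of node $u$, and let
$$\ell_{h+1}(u)=\big(\ell_h(u),\{\!\{\ell_h(v):v\text{ adjacent to }u\}\!\}\big).$$
A value of $\ell_h$ is a *pattern* of depth $h$. For $h\ge1$ it has the form $t=(\pi(t),M_t)$, and we call $\pi(t)$ its *parent*. We write $t|_j$ for the ancestor of $t$ of depth $j$, with $t|_h=t$, and apply these maps to multisets elementwise.

**Notations.** The training graphs $g_1,\dots,g_n$ have at most $\nu$ nodes each. Let $\Delta$ be their maximum degree, or $1$ if they have no edges. For $1\le h\le H$, let $\Sigma^h$ be the set of their patterns of depth $h$. Put
$$\Sigma=\bigcup_{h=0}^H\Sigma^h,\qquad m=|\Sigma|+\sum_{t\in\Sigma\setminus\Sigma^0}|M_t|.$$
For any graph $G$, let $\mu_G(t)$ be the fraction of its nodes that have pattern $t$. The *frequency vector* $\mu_G$ lists these numbers for $t\in\Sigma$. We use the norm $\|x\|=\max_h\sum_{t\in\Sigma^h}|x_t|$. In running times, $H$ is given in unary and weights are rational numbers given in binary.

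Two facts follow from the definitions.

* **(F1)** If $t\in\Sigma\setminus\Sigma^0$, then $\pi(t)$ and all members of $M_t$ lie in $\Sigma$. Hence, in any graph, $\ell_h(u)\in\Sigma$ implies that all nodes within distance $h-1$ of $u$ have degree at most $\Delta$.
* **(F2)** If $t$ has depth $h$ and $1\le j\le h$, then $M_{t|_j}=M_t|_{j-1}$.

### 2.2 Weighted WWL distances

The distance of [3] is
$$d_W(G,G')=b-\frac1H\sum_t w_t\min\big(\mu_G(t),\mu_{G'}(t)\big),\qquad w_t\ge0,$$
where $t$ runs over the patterns of depths $1,\dots,H$. To evaluate it on new graphs, we give the patterns outside $\Sigma$ a common weight $\omega\ge0$. The choice $\omega=0$ ignores them, and $\omega=1$ leaves them at the initial weight of [3]. For fixed $G$ the sum is largest at $G'=G$. The least $b$ that makes $d_W$ nonnegative is therefore
$$b^*=\omega+\sup_G\frac1H\sum_{t\in\Sigma\setminus\Sigma^0}(w_t-\omega)\mu_G(t).\tag{1}$$
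The coefficients can have either sign, so we must control the absence of patterns as well as their presence. Other ways of learning WL weights appear in [4, 5].

### 2.3 Graphs with prescribed local statistics

Recovering a graph from features is known as the pre-image problem. For path counts, Akutsu et al. [6] solve it on trees when the degree, alphabet and path length are bounded. They prove it NP-hard for unbounded path length.

The closest work is that of Bordenave and Caputo [7]. They characterize the distributions on depth-$H$ trees that arise as limits of graphs by linear edge-balance equations, and realize them by matching typed half-edges. We borrow both ideas. Their system has one variable for each possible tree, so it is infinite without a degree bound and doubly exponential in $H$ with one. Bordenave and Coste [8] characterize realizability when the full depth-$H$ tree of every node is prescribed. Fichtenberger, Peng and Sohler [9] approximate the neighborhood frequencies of bounded-degree graphs of high girth with $O(1/\varepsilon)$ nodes. Their constant grows with the number of possible neighborhoods.

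No result like ours is possible when WL patterns are replaced by isomorphism types of neighborhoods. It is undecidable whether a given set of neighborhoods can have total frequency tending to one [10], and the size of approximating graphs has no computable bound [11].

## 3 Describing all graphs through the training patterns

The construction has two ingredients. *Tiles* account for the unseen patterns without listing them. *Caps* repair rounding errors without disturbing nearby nodes.

### 3.1 States and tiles

As in the string automaton of Aho and Corasick [12], we record only the deepest match with the dictionary.

**Definition 1.** The *state* of a node $u$ is the deepest of $\ell_0(u),\dots,\ell_H(u)$ that lies in $\Sigma$. For $a\in\Sigma^{h-1}$ with $1\le h\le H$, introduce a new object $a^*$ of depth $h$ with parent $a$. The *symbols* are these starred objects and the members of $\Sigma$. A state $s$ *shows* itself, its ancestors and, if its depth is below $H$, the symbol $s^*$. A node shows what its state shows.

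Thus $u$ shows $t\in\Sigma^h$ exactly when $\ell_h(u)=t$, and it shows $a^*$ exactly when its state is $a$.

A *view* of $t\in\Sigma^h$, $h\ge1$, is a multiset $R$ of symbols of depth $h$ such that
$$\pi(R)=M_t\qquad\text{and}\qquad R\ne M_c\ \text{ for every }c\in\Sigma\text{ with }\pi(c)=t.$$
If $u$ has state $t$, then by (F1) each neighbor shows exactly one symbol of depth $h$. These symbols form a view, since $R=M_c$ would give $\ell_{h+1}(u)=c$. There can be exponentially many views, so we group them.

**Definition 2.** A *port* is a pair $(t,S)$, where $t\in\Sigma^h$, $h\ge1$, and $S$ is a set of symbols of depth $h$. A *tile* of state $t$ is a list of $|M_t|$ ports $(t,S_i)$. It *generates* the multisets obtained by choosing one symbol from each $S_i$. Each state in $\Sigma^0$ has one *blank* tile, with no ports.

**Lemma 1.** *One can construct in polynomial time at most $2m$ tiles, using at most $6m$ distinct ports, such that for every $t\in\Sigma\setminus\Sigma^0$ the tiles of state $t$ generate exactly the views of $t$.*

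A port $(t,S)$ *accepts* a state that shows a member of $S$. Ports $(t,S)$ and $(t',S')$ are *compatible* if the first accepts $t'$ and the second accepts $t$. A port is *open* if it accepts a state of depth zero.

### 3.2 Caps

One missing edge can change the patterns of exponentially many nodes, and replacing it by a tree of depth $H$ can cost exponentially many nodes. We replace it by a piece of a cyclic cover of a training graph.

Let $t\in\Sigma^h$ with $h\ge1$, and let $r$ be a symbol of depth $h$. An ordered edge $(u,v)$ has *type* $(t,r)$ if $u$ shows $t$ and $v$ shows $r$. A *cap* is a connected graph $C$ with a root $v$ and possibly a distinguished node, the *outlet*, which may be $v$. It is *hung from* a node $u\notin C$ of a larger graph if it is an induced subgraph and the only edges leaving it are $uv$ and, when there is an outlet, $\Delta+1$ further edges at the outlet.

**Lemma 2.** *Given $(t,r)$, one can in polynomial time either certify that no graph has an edge of this type, or construct a cap with at most $2H\nu$ nodes and the following properties.*

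* *(a) Whenever the cap is hung from $u$, its root shows $r|_0$. For $1\le j\le h$, if $u$ shows $t|_{j-1}$, then the root shows $r|_j$.*
* *(b) If the cap has no outlet, then every edge $(u,v)$ of type $(t,r)$ in every graph is a bridge with at most $\nu$ nodes on the side of $v$.*

A *cap for the port* $(t,S)$ is a cap that Lemma 2 constructs for $(t,r)$ with some $r\in S$. We discard every port without a cap, and every tile containing such a port.

### 3.3 Formulation of the linear program

Let $\rho(p)$ be the multiplicity of port $p$ in tile $\rho$. There is a variable $y_\rho$ for each tile, a variable $z_{pq}=z_{qp}$ for each compatible pair of ports (including $p=q$), and a variable $\zeta_p$ for each open port. All other $z_{pq}$ and $\zeta_p$ are zero. The constraints are
$$y,z,\zeta\ge0,\qquad\sum_\rho y_\rho=1,\qquad\sum_\rho\rho(p)\,y_\rho=\sum_qz_{pq}+\zeta_p\quad\text{for every port }p.\tag{2}$$
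The *image* of a solution is the vector
$$x_t=\sum\{y_\rho:\text{the state of }\rho\text{ shows }t\},\qquad t\in\Sigma.\tag{3}$$
System (2) has at most $6m+1$ equations and $O(m^2)$ variables, and its solution set is bounded. The images therefore form a rational polytope $P$.

### 3.4 A rounding algorithm

Put $J=\kappa m\Delta^2H\nu$, where $\kappa$ is a sufficiently large absolute integer constant.

> **Algorithm 1.** *Input:* a rational $x\in P$ and an integer $N>J$. *Output:* a graph with $N$ nodes.
>
> 1. Find a vertex $(y,z,\zeta)$ of the set of solutions of (2) with image $x$. Put $N_0=N-J$.
> 2. For each tile $\rho$, create $\lfloor N_0y_\rho\rfloor$ *core* nodes carrying $\rho$. Give each of them one half-edge per entry of $\rho$.
> 3. Distribute the half-edges of each port $p$ among bins $A_{pq}$ of capacity $\lceil N_0z_{pq}\rceil$ and a bin $A_p$ of capacity $\lceil N_0\zeta_p\rceil$.
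> 4. While some $A_{pq}$ and $A_{qp}$ contain free half-edges on distinct nonadjacent nodes, join two such half-edges.
> 5. Add a clique of *hubs*, with $\Delta+2$ hubs of each label. Join each half-edge in $A_p$ to a hub whose label $p$ accepts, using distinct hubs for the same node.
> 6. On each remaining half-edge, hang a new cap for its port.
> 7. Join each outlet and each blank core node to $\Delta+1$ hubs. Attach new leaves to a hub until there are $N$ nodes.

## 4 Theoretical Guarantees: Exactness and a Bound on Graph Size

We first show that local consistency determines the WL labels, and deduce that (2) is exact. We then treat two restricted classes of graphs and return to $d_W$. Throughout, we use that an optimal vertex of a rational polytope can be found in polynomial time [13].

### 4.1 Exactness of the linear program

**Lemma 3.** *Let some nodes of a graph carry tiles. Suppose that each node with a blank tile has degree greater than $\Delta$. Suppose also that the edges at each other tiled node $u$ correspond bijectively to the entries of its tile, and that the edge for a port $p$ leads either*

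* *to a node carrying a tile whose state $p$ accepts, or*
* *to the root of a cap for $p$ hung from $u$.*

*Then the state of every tiled node is the state of its tile.*

**Theorem 4.** *The polytope $P$ is the closure of $\{\mu_G:G\text{ a graph}\}$. Given a rational $x\in P$ and $N\ge1$, one can construct, in time polynomial in the input length and $N$, a graph $G$ with exactly $N$ nodes and*
$$\|\mu_G-x\|=O\!\left(\frac{m\Delta^2H\nu}{N}\right).\tag{4}$$

*Proof.* Let $G$ be any graph, with $N$ nodes. Give each node whose state has depth zero its blank tile. Give every other node a tile of its state that generates its view, and assign the ports to its edges accordingly. Each of these ports contains the type of an actual edge, so none was discarded.

An edge between two nonblank nodes joins compatible ports. An edge from a nonblank node to a blank one uses an open port. Let $Ny_\rho$ count the nodes with tile $\rho$, let $Nz_{pq}$ count the ordered edges with ports $(p,q)$, and let $N\zeta_p$ count the edges from port $p$ to blank nodes. This solves (2) with image $\mu_G$, so $\mu_G\in P$.

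We turn to (4), which is trivial for $N\le J$. For $N>J$, run Algorithm 1. Together, (2) and (3) have at most $8m$ equations, so the vertex has at most $8m$ nonzero variables. By (2), the bins can hold all half-edges. Their total unused capacity is at most $8m\Delta+16m$.

Consider the end of step 4. If $A_{pq}$ has a free half-edge on a node $u$, then all free half-edges of $A_{qp}$ lie on $u$ or its neighbors. There are at most $\Delta(\Delta+1)$ of them. The two bins have equal capacities, so their numbers of free half-edges differ by at most their unused capacity. Summing over the at most $8m$ pairs shows that step 6 adds $O(m\Delta^2)$ caps. Caps and hubs thus have at most $J$ nodes in total, and step 7 is possible.

Give the hubs blank tiles. By Lemma 3, every core node has the state of its tile. Let $e\le J+8m$ be the number of nodes outside the core, and let $c_t$ count the core nodes that show $t$. Both $Nx_t-c_t$ and $N\mu_G(t)-c_t$ are nonnegative. Each sums to at most $e$ over $t\in\Sigma^h$, because a state shows at most one symbol of each depth. Hence $\|\mu_G-x\|\le2e/N$, which proves (4).

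Rational points are dense in $P$, so the first assertion follows. ∎

### 4.2 Connected graphs and valence constraints

A prototype molecule should be connected. For graphs with a cycle, this global condition can also be expressed by local equations.

**Theorem 5.** *Let $P^c$ be the closure of the frequency vectors of connected graphs with a cycle. Then $P^c$ is also the set of limits of frequency vectors of connected graphs whose sizes tend to infinity. It is the image of a system with at most $12m+1$ equations and $O(m^2)$ nonnegative variables, constructible in polynomial time. For rational $x\in P^c$, the graph in (4) can be made connected.*

*Proof.* Call a port *long* if it has a cap with an outlet. Replace each nonblank tile by all its versions in which exactly one entry is *marked*, that entry being a long port. Treat the marked and unmarked copies of a port as different ports, and declare two marked ports incompatible. There are now at most $12m$ ports and $2m\Delta\le2m^2$ tiles.

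Let $Q$ be the image of the resulting system (2), and let $\Lambda$ be the set of limits in the statement. We prove $P^c\subseteq\Lambda\subseteq Q\subseteq P^c$.

*First inclusion.* A connected graph with a cycle has connected cyclic covers with any number of sheets (see Appendix A.2). They all have the same frequency vector, and $\Lambda$ is closed.

*Second inclusion.* Let $G$ be connected with $N>2\nu$ nodes, and tile it as in Theorem 4. Root a spanning tree at a centroid, so that the subtree below each nonroot node has at most $N/2$ nodes. At each nonblank node other than the root, mark the port leading to its parent. If that edge is a bridge, the parent's side has more than $\nu$ nodes. The port is therefore long, by Lemma 2(b). No edge is marked at both ends.

Count tiles and edges as before, omitting the root and its at most $\Delta$ edges if it is nonblank. Each equation of (2) and (3), with $x=\mu_G$, then holds up to $\Delta/N$. The variables are bounded, so a convergent subsequence gives $\Lambda\subseteq Q$.

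*Third inclusion.* Run Algorithm 1 on the marked system. Use caps with outlets on marked half-edges, and postpone the padding by leaves. The *class* of an edge between core nodes is its unordered pair of ports. Only $O(m)$ classes occur.

In a component without hubs, every core node is nonblank and its marked edge leads to another core node. No edge is marked twice, so following marked edges produces a cycle.

Suppose two such components contain edges $uv$ and $u'v'$ of the same class, both on cycles, with $u$ and $u'$ using the same port. Replace them by $uv'$ and $u'v$. This standard edge switch merges the components and preserves the pairing of ports. Repeat while possible.

Now choose a marked edge on a cycle in each remaining component without hubs. These edges have distinct classes, so there are $O(m)$ of them. Delete each one and cap both half-edges. Its component stays connected, and the outlet of the cap on the marked half-edge joins it to the hubs. Finally, pad to $N$ nodes.

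We added only $O(m)$ caps, so the proof of (4) applies. The graph is connected and its hub clique contains a cycle. Letting $N\to\infty$ gives $Q\subseteq P^c$. ∎

Hubs violate chemical valences. Call a graph *conforming* if all its patterns of depth one lie in $\Sigma^1$.

**Theorem 6.** *The frequency vectors of conforming graphs are exactly the rational points in the image of (2) with $\zeta=0$ and with $y_\rho=0$ for all blank tiles.*

*Proof.* A conforming graph has no blank nodes, so it gives such a solution.

Conversely, a rational image point comes from a rational solution. Perform steps 2 and 3 with $N_0$ a common denominator, so that every bin is full. Take two copies of the result. For each ordered pair $(p,q)$, match $A_{pq}$ in the first copy with $A_{qp}$ in the second. This gives a bipartite multigraph of degree at most $\Delta$.

Replace each node $u$ by nodes $(u,i)$, $i\in\mathbb Z_\Delta$. For $u$ in the first copy, replace the $j$-th parallel edge from $u$ to $v$ by the edges $(u,i)(v,i+j)$. The resulting graph is simple. By Lemma 3, it is conforming and has the required frequencies. ∎

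### 4.3 Optimizing the learned distance

Let $\bar w$ be the largest weight, including $\omega$. Let $\lambda_1,\dots,\lambda_n\ge0$ be rational with sum one, for example uniform on one class.

**Theorem 7.** *The three values*
$$b^*,\qquad\inf_G\sum_i\lambda_i\,d_W(G,g_i),\qquad\inf_G\max_i d_W(G,g_i)$$
*can be computed exactly in polynomial time. For each, a graph within $\varepsilon$ of the optimum, with $O(1+\bar wm\Delta^2H\nu/\varepsilon)$ nodes, can be constructed in time polynomial in the input length and $\bar w/\varepsilon$. The same holds when $G$ ranges over connected graphs with a cycle. The exact values can also be computed in polynomial time over conforming graphs.*

*Proof.* The objective in (1) is linear in $x=\mu_G$. Patterns outside $\Sigma$ do not contribute to $d_W(G,g_i)$. Since $w_t\ge0$, we may replace each $\min(x_t,\mu_{g_i}(t))$ by a variable bounded above by both arguments. One more variable handles the maximum over $i$.

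By Theorems 4–6, each value is thus the optimum of a linear program of polynomial size. All three objectives are $\bar w$-Lipschitz in $\|\cdot\|$. Applying Theorem 4 or 5 to a rational optimal $x$ gives the graph. ∎

The same argument computes the supremum of any linear function of $\mu_G$. In particular, one can decide in polynomial time whether a homogeneous linear inequality among the counts of training patterns holds in every graph.

## 5 Examples and lower bounds

### 5.1 A synthetic example

Take one label and $H=2$. The training graph is the tree on seven nodes whose center has degree two and whose two other inner nodes have degree three. Give the depth-two pattern $t$ of the center weight $2$, and give every other pattern weight $1$.

The training graph suggests $b=15/14$, and the largest weights at each depth give $b^*\le3/2$. Neither is the true value. Each node with pattern $t$ sends two edges to nodes of degree three, so $2\mu_G(t)\le3(1-\mu_G(t))$. Equality holds for $K_{2,3}$. Hence $b^*=13/10$, and the offset read from the training data makes $d_W(K_{2,3},K_{2,3})$ negative.

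### 5.2 Limits of the guarantees

**Theorem 8.**

* *(a) For every $k\ge2$, there are $k$ training graphs with at most four nodes each, and weights, for which the supremum in (1) is attained, but only by graphs with at least $2^k-1$ nodes.*
* *(b) If the number of nodes is prescribed in unary, computing either of the first two values in Theorem 7 is NP-hard, even for $H=1$ and weights in $\{0,1\}$.*

*Proof.* Take $H=1$. We specify a set of *good* patterns of weight $1$, and all other patterns have weight $0$. The training set has one star for each good pattern, with that pattern at its center. A graph has value $1$ in (1) exactly when all its nodes are good.

(a) Label the complete binary tree with $k$ levels by level, and call its patterns good. The tree has value $1$. In any graph of value $1$, counting edges shows that label $i+1$ occurs twice as often as label $i$. Such a graph has at least $2^k-1$ nodes.

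(b) We reduce from Exact Cover by 3-Sets, which is NP-complete [14]. An instance is a family of triples in $\mathbb Z_{3k}$, and asks whether $k$ of them partition $\mathbb Z_{3k}$. Use elements and triples as labels. For each triple $F=\{e_1,e_2,e_3\}$ and each $e\in F$, the good patterns are
$$(F,\{\!\{e_1,e_2,e_3\}\!\})\qquad\text{and}\qquad(e,\{\!\{e-1,e+1,F\}\!\}).$$
If all nodes are good, every element label occurs the same number $c\ge1$ of times, and there are $kc$ triple nodes. With $4k$ nodes we have $c=1$, and the triple nodes form an exact cover. Conversely, an exact cover gives such a graph, with all labels distinct.

For the second problem, take uniform $\lambda$. It then amounts to maximizing $\sum_{t\text{ good}}\min(\mu_G(t),1/4)$. This equals $1$ only if all nodes are good, and it does equal $1$ on the graph of an exact cover. ∎

## 6 Conclusion and Discussion

The patterns of a training set carry enough information to optimize over all graphs. Their frequencies satisfy a small exact linear system, and pieces of the training graphs turn its solutions into graphs of polynomial size. This yields the least offset of the weighted WWL distance, together with nearly optimal class prototypes.

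The results are theoretical, and we have not optimized the factor $m\Delta^2H\nu$. The graphs of Theorem 6 respect valences exactly, but have no polynomial size bound. The decision function of an SVM with kernel $e^{-\gamma d_W}$ is in general neither convex nor concave in $\mu_G$. Theorem 4 reduces its maximization to a problem on $P$, but does not solve that problem.

## A Appendices

### A.1 Proof of Lemma 1

We split the complement of a list according to the first position at which a word leaves the list. A similar device is used for forbidden vertices of polytopes [15].

Fix $t\in\Sigma^h$ with $h\ge1$, and put $d=|M_t|$. Below, $c$ ranges over the children of $t$ in $\Sigma$, and $L_t=\sum_c|M_c|$. If $d=0$, use one empty tile when $t$ has no such child, and no tile otherwise. Assume $d\ge1$.

Order $\Sigma^{h-1}$ arbitrarily, and order the symbols of depth $h$ so that $\pi$ is nondecreasing. Write multisets as sorted words, with $M_t=a_1\cdots a_d$. By (F2), each $M_c$ has length $d$, and its $i$-th letter has parent $a_i$. Let $T$ consist of the empty word and all prefixes of the words $M_c$. Then $|T|\le L_t+1$.

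Let $\beta=\beta_1\cdots\beta_j\in T$ with $j<d$. Consider the symbols with parent $a_{j+1}$ that are at least $\beta_j$, with no lower bound if $j=0$. A *gap* of $\beta$ is a maximal nonempty interval $I$ of these symbols such that $\beta r\notin T$ for all $r\in I$. For each gap, create the tile with
$$S_i=\{\beta_i\}\ \ (i\le j),\qquad S_{j+1}=I,\qquad S_i=\{r:\pi(r)=a_i,\ r\ge\min I\}\ \ (i>j+1).$$

A multiset $R$ generated by this tile satisfies $\pi(R)=M_t$. The least of its last $d-j$ choices lies between $\min I$ and the choice from $I$, and hence in $I$. Its sorted word therefore starts with some $\beta r\notin T$. So $R$ differs from every $M_c$ and is a view.

Conversely, a view is not in $T$. Let $\beta$ be its longest prefix in $T$. The next letter lies in a gap of $\beta$, and the tile of that gap generates the view.

The number of gaps of $\beta$ is at most one plus its number of one-letter extensions in $T$. Hence there are at most $2|T|-1\le2L_t+1$ tiles. Their ports comprise at most $L_t$ singletons, at most two sets per gap, and at most $d$ full sets $\pi^{-1}(a_i)$. This makes at most $5L_t+2+d$ ports. Summing over $t$ and adding the blank tiles gives both bounds. ∎

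### A.2 Proof of Lemma 2

Put $k=h$ if $r\in\Sigma$, and $k=h-1$ if $r$ is starred. Look for a training edge $e=u'v'$ with
$$\ell_{h-1}(u')=\pi(t),\qquad\ell_k(v')=r|_k.$$
If the type occurs in some graph, such an edge exists. Indeed, for $r\in\Sigma$ we have $\pi(t)\in M_r$, and we take $v'$ with pattern $r$. For $r=a^*$ we have $a\in M_t$, and we take $u'$ with pattern $t$. If there is no such edge, report that the type does not occur.

*Construction.* Let $K$ be the training component containing $e$. The *cyclic cover* of $K$ with $L$ sheets along an edge $f=f_1f_2$ consists of copies of $K-f$ indexed by $\mathbb Z_L$, together with the edges $(f_1,i)(f_2,i+1)$. It is connected if $f$ lies on a cycle. Its projection $\phi$ to $K$ preserves labels and is bijective on neighborhoods. Hence it preserves all patterns, an observation that goes back to Angluin [16].

Let $B$ be the component of $v'$ in $K-e$. Choose $f$ as follows.

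1. If $e$ lies on a cycle, take $f=e$.
2. If $e$ is a bridge and $B$ has a cycle, take $f$ on that cycle.
3. If $e$ is a bridge and $B$ is a tree, take $f=e$.

Form the cover with $2H$ sheets and delete one lift $\tilde uv$ of $u'v'$. Let $C$ be the component of $v$, rooted at $v$. It has at most $2H\nu$ nodes.

In case 1, $C$ is a chain of $2H$ copies of $K-e$, and $\tilde u$ is at distance at least $H$ from $v$. In case 2, $\tilde u\notin C$, and $C$ contains every copy of $B$, one of which is at distance at least $H$ from $v$. In case 3, $\tilde u\notin C$ and $C\cong B$.

If $C$ has a node at distance exactly $k$ from $v$, make one such node the outlet. Otherwise we are in case 3, and $B$ has height less than $k$. Call the outlet and $\tilde u$ *irregular*, when they are present in $C$. They are at distance at least $k$ from $v$.

**Claim A.** *Let $C$ be hung from $u$, and suppose that $j=0$ or $\ell_{j-1}(u)=\ell_{j-1}(u')$. If $x\in C$ is at distance at least $j$ in $C$ from all irregular nodes, then $\ell_j(x)=\ell_j(\phi(x))$.*

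This is clear for $j=0$. For $j\ge1$, put $\phi(u)=u'$. Since $x$ is not irregular, $\phi$ maps its neighbors bijectively to those of $\phi(x)$. It preserves $\ell_{j-1}$ at $x$ and at its neighbors in $C$ by induction, and at $u$ by hypothesis. The claim follows.

**Claim B.** *Let $u'v'$ be a bridge whose $v'$-side is a tree of height less than $k$, rooted at $v'$. If an edge $uv$ of any graph satisfies $\ell_k(v)=\ell_k(v')$ and $\ell_{k-1}(u)=\ell_{k-1}(u')$, then $uv$ is a bridge and its $v$-side is an isomorphic labeled rooted tree.*

Cancel $u$ against $u'$ in the two neighbor multisets. The other neighbors $v_i$ of $v$ then correspond bijectively to the children of $v'$, with equal $\ell_{k-1}$. If $k=1$ there are none. Otherwise, induction on $k$ shows that each $vv_i$ is a bridge leading to a copy of the corresponding subtree. This proves the claim, and with it (b).

Suppose that $r$ is starred and there is no outlet. By Claim B, any edge $(u,v)$ of type $(t,r)$ would hang a copy of $C$ from $u$. There are no irregular nodes, so Claim A with $j=h$ would give $\ell_h(v)=\ell_h(v')\in\Sigma$. This contradicts the fact that $v$ shows $r$. We report that the type does not occur.

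In all other cases, return $C$. Claim A at the root proves (a) for $j\le k$. It remains to treat $r=a^*$ and $j=h$. The case $j=h-1$ gives $\ell_{h-1}(v)=a$. The outlet is within distance $h-1$ of $v$ and has degree greater than $\Delta$, so $\ell_h(v)\notin\Sigma$ by (F1). Thus $v$ shows $a^*$. ∎

### A.3 Proof of Lemma 3

Write $\sigma(u)$ for the state of the tile at $u$. We prove by induction on $j\le H$ that every tiled node $u$ shows the symbol of depth $j$ shown by $\sigma(u)$, if there is one. This implies the lemma.

A node carrying a tile of state $t$ is understood to have label $t|_0$, which settles $j=0$. A blank node has degree greater than $\Delta$, so it also shows the required symbol of depth one.

Let $\sigma(u)=t\in\Sigma^h$ with $h\ge1$, and let $1\le j\le\min(h+1,H)$. Associate a symbol $r_i\in S_i$ with the neighbor $v_i$ at port $(t,S_i)$: take the one shown by $\sigma(v_i)$, or the one for which the cap was built. By Lemma 1, $R=\{\!\{r_i\}\!\}$ is a view of $t$.

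By induction, $u$ shows $t|_{j-1}$. Each $v_i$ shows $r_i|_{j-1}$, by induction if it is tiled and by Lemma 2(a) if it is the root of a cap.

If $j\le h$, then (F2) gives
$$\ell_j(u)=\big(t|_{j-1},R|_{j-1}\big)=\big(t|_{j-1},M_t|_{j-1}\big)=t|_j.$$

If $j=h+1$, suppose that $\ell_{h+1}(u)=c\in\Sigma$. Then $\pi(c)=t$, and every $\ell_h(v_i)$ lies in $\Sigma$ by (F1). Since $v_i$ shows $r_i$, we get $r_i=\ell_h(v_i)$ for all $i$. Thus $R=M_c$, which is impossible for a view. Therefore $u$ shows $t^*$. ∎
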